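\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbN}{\mathbb{N}}
\newcommand{\fN}{f_{\mathrm{N}}}
\newcommand{\fA}{f_{\mathrm{A}}}
\newcommand{\Pid}{\calP_{\mathrm{id}}}
\newcommand{\Pall}{\calP_{\mathrm{all}}}

\begin{document}
\title{Universally Exponentially Consistent Outlier Hypothesis Testing in Two Phases}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Outlier hypothesis testing asks which of several sequences, if any, were not drawn from the distribution shared by the majority. When the distributions are unknown, existing tests are exponentially consistent under all hypotheses only if they are given a lower bound on the strength of the outliers. For fixed-length tests this is unavoidable. We show that one data-dependent choice of sample size removes the obstruction, and that it does so in every i.i.d.\ testing problem: \emph{whenever a consistent test exists, some two-phase test is exponentially consistent under every hypothesis}. In contrast, tests with a bounded number of prescheduled stopping times, and sequential tests with a uniform bound on the expected sample size, can be exponentially consistent only when a fixed-length test can. For continuous sequences with an unknown number of possibly distinct outliers, we then determine exactly which semicontinuous profiles of sample sizes and error exponents are achievable by sequential and by two-phase tests. The optimal product of the false alarm and false reject exponents has a closed form, which one sequential test attains for all densities. The best two-phase test attains exactly one quarter of it in the limit of weak outliers.
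\end{abstract}

\section{Introduction}
\label{sec:intro}

Outlier hypothesis testing (OHT) concerns $M$ independent i.i.d.\ sequences. A majority follow a nominal probability density function (pdf), and the others, of which there may be none, are outliers. A test can fail by reporting outliers when there are none (false alarm), by reporting none when there are some (false reject), or by reporting the wrong ones (misclassification). The basic goal is a \emph{universally exponentially consistent} test. Such a test knows nothing about the distributions, and yet all three error probabilities decay exponentially in its expected sample size.

For known distributions, fixed-length tests are already exponentially consistent. Sequential sampling improves the exponents~\cite{wald}. Lalitha and Javidi~\cite{lalitha} showed that this improvement can be recovered by a test that stops at one of two fixed times.

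For unknown distributions on a finite alphabet, Li, Nitinawarat and Veeravalli~\cite{lnv} proved that no fixed-length test is universally exponentially consistent once the null hypothesis of no outlier is allowed. They proved the same for an unknown number of distinctly distributed outliers. Their sequential test~\cite{lnvseq} accordingly aims at exponential consistency only under the non-null hypotheses. Diao and Zhou~\cite{diao} found exact sequential exponents when the number of outliers is known.

For continuous sequences, Zou \emph{et al.}~\cite{zou} introduced tests based on the maximum mean discrepancy (MMD). Zhu and Zhou~\cite{zhu}, whose work is our starting point, included the null hypothesis and compared fixed-length, sequential and two-phase designs, the last of which stops at time $n$ or $Kn$. They showed that all three error probabilities decay exponentially, and that for large $K$ their two-phase and sequential guarantees agree.

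These guarantees, however, require a threshold below the squared MMD between the two unknown pdfs. Every choice of threshold therefore leaves out some pairs of pdfs. Moreover, converse results were left open in~\cite{zhu}. We ask whether any test is exponentially consistent without such prior information, how much adaptivity it needs, and what its best exponents are.

\subsection{Main Contributions}

We first answer the qualitative questions for arbitrary i.i.d.\ testing problems, with no assumption on the sample space or on the hypotheses. Test designs fall into two classes.
\begin{itemize}
\item Two-phase tests whose second sample size is chosen from the data can be exponentially consistent in \emph{every} problem that has a consistent test (Theorem~\ref{thm:boost}). No design can do more.
\item Tests with a bounded number of prescheduled stopping times, and sequential tests with a uniform bound on the expected sample size, can be exponentially consistent only in problems where fixed-length tests can (Theorem~\ref{thm:scheduled}).
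\end{itemize}
OHT separates the two classes. It has a universally exponentially consistent two-phase test, even with the null hypothesis and an unknown number of distinct outliers. No test that stops at $n$ or $Kn$ has this property, whatever statistic it uses.

We next answer the quantitative question for OHT with arbitrary pdfs. Theorem~\ref{thm:region} gives necessary and sufficient conditions for prescribed sample sizes and exponents to be achievable, for both sequential and two-phase tests. Theorem~\ref{thm:product} deduces the exact tradeoff between the false alarm and false reject exponents. Theorem~\ref{thm:quarter} shows that, for weak outliers, using only two phases costs exactly a factor of four.

\subsection{Other Related Works}

Choosing the second sample size from the first sample goes back to Stein~\cite{stein}. Lorden~\cite{lorden} studied the efficiency of two-stage and three-stage tests for separated hypotheses in exponential families. Dembo and Peres~\cite{dembo} and Ermakov~\cite{ermakov} studied the existence of consistent tests. Ramdas~\cite{ramdas} characterized the existence of power-one tests of level $\alpha$ and obtained expected sample size $O(\log(1/\alpha))$ under each alternative. Degenne and Serr\'e~\cite{degenne} studied the optimal rates under uniform error control. A power-one test need not stop under the null hypothesis. Our tests must stop quickly under every hypothesis, and in OHT their errors cannot all be controlled uniformly.

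The closest work on exponents is that of Li and Wang~\cite{liwang}. They treat composite hypotheses on finite alphabets under a common bound on the expected stopping time, so Theorem~\ref{thm:scheduled} applies to their tests. We borrow their long fallback phase, the distribution-dependent thresholds of Levitan and Merhav~\cite{levitan}, and the slowly refining partitions of Tusn\'ady~\cite{tusnady}. Our two-phase condition extends the fixed-length condition of Tuncel~\cite{tuncel}. Selecting a block length from the data and then taking a majority vote was used in learning theory by Bousquet \emph{et al.}~\cite{bousquet}. There the errors of each block can be observed on held-out data, which is not possible in testing.

\subsection{Organization of the Rest of the Paper}

Section~\ref{sec:form} formulates the problem. Section~\ref{sec:general} treats arbitrary hypotheses, and Section~\ref{sec:oht} gives the optimal exponents for OHT. Section~\ref{sec:conc} concludes. The proofs are in the appendix.

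\section{Problem Formulation}
\label{sec:form}

\subsection*{Notation}
Logarithms are natural, $D(\cdot\|\cdot)$ is the Kullback--Leibler divergence, and $H(\cdot)$ is the binary entropy function. We write $[a:b]$ for the integers from $a$ to $b$, and $[b]$ for $[1:b]$. Probabilities and expectations for i.i.d.\ observations with law $P$ are denoted by $\bbP_P$ and $\bbE_P$. Pdfs that agree almost everywhere are identified.

\subsection{Case of Arbitrary Hypotheses}

A testing problem consists of a set $\calP$ of probability measures on a measurable space and a map $h$ from $\calP$ to a countable set of labels. The observations are i.i.d.\ from an unknown $P\in\calP$, and the task is to find $h(P)$.

A \emph{test} is a sequence $(\tau_n,\phi_n)_{n\in\bbN}$, where $\tau_n$ is a stopping time and the label $\phi_n$ is a function of the first $\tau_n$ observations. We also call a general test \emph{sequential}. A test is
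\begin{itemize}
\item \emph{fixed-length} if each $\tau_n$ is deterministic;
\item \emph{scheduled} if each $\tau_n$ takes at most $L$ values, for some $L$ independent of $n$;
\item \emph{two-phase} if there are deterministic $t_n$ such that $\tau_n\geq t_n$ and $\tau_n$ is a function of the first $t_n$ observations.
\end{itemize}
The two-phase tests of~\cite{zhu} are two-phase in this sense, and they are also scheduled.

The \emph{cost} and the \emph{reliability} of a test under $P$ are
\begin{align}
C(P):=\limsup_{n\to\infty}\frac{\bbE_P[\tau_n]}{n},\qquad
E(P):=\liminf_{n\to\infty}-\frac1n\log\bbP_P\{\phi_n\neq h(P)\}.
\end{align}
For $j\neq h(P)$, we define $E(P,j)$ in the same way from the event $\{\phi_n=j\}$. A test is \emph{exponentially consistent} if $C(P)<\infty$ and $E(P)>0$ for every $P\in\calP$. The exponent per expected sample, which is the criterion in~\cite{lnvseq,zhu}, is then at least $E(P)/C(P)>0$.

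A \emph{consistent rule} is a sequence $(\psi_m)_{m\in\bbN}$, where $\psi_m$ maps $m$ observations to a label, such that $\bbP_P\{\psi_m=h(P)\}\to1$ for every $P\in\calP$. No rate is assumed. Its \emph{burn-in} under $P$ is
\begin{align}
m^*(P):=\min\big\{k\in\bbN:~\bbP_P\{\psi_m=h(P)\}\geq\tfrac34\text{ for all }m\geq k\big\}.
\end{align}
This number is finite, but it is unknown and typically unbounded over $\calP$.

\subsection{Case of Outlier Hypotheses}

Fix integers $M$ and $T$ with $1\leq T<M/2$. Let $\calS$ be the set of all tuples $P=(p_1,\ldots,p_M)$ of pdfs on $\bbR$, with coordinatewise $L^1$ convergence. One observation consists of one sample from each sequence. We identify $P$ with the product law, so that $D(Q\|P)=\sum_iD(q_i\|p_i)$. We consider two models.
\begin{itemize}
\item $\Pall$ consists of the tuples in which at least $M-T$ coordinates equal a common pdf $\fN$. The label is the set of outliers $h(P):=\{i:p_i\neq\fN\}$.
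\item $\Pid\subseteq\Pall$ consists of the tuples in which all outliers have the same pdf $\fA$. This is the model of~\cite{zhu}.
\end{itemize}
We call $P$ \emph{null} if $h(P)=\emptyset$. For non-null $P$, the false reject exponent per expected sample is
\begin{align}
Z(P):=\liminf_{n\to\infty}\frac{-\log\bbP_P\{\phi_n=\emptyset\}}{\bbE_P[\tau_n]}.
\end{align}

\subsection{Divergence Measures}

For $P\in\calS$ and non-empty $\calA\subseteq[M]$, define
\begin{align}
J_\calA(P)&:=\min_f\sum_{i\in\calA}D(p_i\|f)=\sum_{i\in\calA}D\Big(p_i\Big\|\frac1{|\calA|}\sum_{l\in\calA}p_l\Big),\\
R_\calA(P)&:=\min_f\sum_{i\in\calA}D(f\|p_i)=-|\calA|\log\int\prod_{i\in\calA}p_i^{1/|\calA|},
\end{align}
where $f$ ranges over pdfs. Each vanishes exactly when the coordinates in $\calA$ agree, and $J_\calA\leq M\log M$. We omit the subscript when $\calA=[M]$. For non-null $P\in\Pid$, put $\rho(P):=-2\log\int\sqrt{\fA\fN}$. This equals $R_\calA(P)$ when $\calA$ consists of one outlier and one nominal index.

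Let $\bar p:=\frac1M\sum_ip_i$ and $\bar P:=(\bar p,\ldots,\bar p)$, so that $J(P)=D(P\|\bar P)$. To describe weak outliers, we \emph{dilute} a non-null $P$ to the tuple $P_\delta$ with coordinates $(1-\delta)\bar p+\delta p_i$, where $\delta\in[0,1]$. For $\delta>0$, the tuple $P_\delta$ has the same label and the same average as $P$.

The coordinates of $P_\delta$ are $(1+\delta g_i)\bar p$, where the functions $g_i:=p_i/\bar p-1$ are bounded and sum to zero. Put $\kappa:=\frac12\sum_i\int g_i^2\bar p>0$. As $\delta,\delta'\to0$, Taylor expansion gives
\begin{align}
D(P_\delta\|P_{\delta'})=(\kappa+o(1))(\delta-\delta')^2,\qquad J(P_\delta)\sim R(P_\delta)\sim\kappa\delta^2.\label{eq:taylor}
\end{align}

\section{Results for Arbitrary Hypotheses}
\label{sec:general}

\subsection{Two-phase Test}

\subsubsection{Test Design and Asymptotic Intuition}

Let $(\psi_m)$ be a consistent rule, and put $r:=\lfloor\sqrt n\rfloor$.

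In the first phase, take $n$ observations. For each $m\in[r]$, form $\lfloor n/m\rfloor$ disjoint blocks of length $m$ from these same observations. Let $v_m(j)$ be the fraction of the blocks on which $\psi_m$ outputs $j$. Define
\begin{align}
\hat m:=\min\big\{m\in[r]:~\text{some label }j\text{ has }v_{m'}(j)\geq\tfrac23\text{ for all }m'\in[m:r]\big\},\label{eq:mhat}
\end{align}
with $\hat m:=r$ if the set is empty. In the second phase, take $n$ new blocks of length $\hat m$, apply $\psi_{\hat m}$ to each, and output a most frequent label.

If $m^*(P)$ were known, a vote over blocks of that length would be exponentially reliable. A fixed-length test can get past the unknown burn-in by letting the block length grow, but then it has only $o(n)$ votes. Our test uses the long blocks only to choose $\hat m$. A misleading vote on long blocks can make $\hat m$ too large, which wastes samples but does no harm to the decision. For $\hat m$ to be harmfully small, a vote on blocks of length at most $m^*(P)$ must mislead, and that is exponentially unlikely.

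\subsubsection{Theoretical Results and Discussions}

\begin{theorem}\label{thm:boost}
For any testing problem, the following are equivalent:
\begin{enumerate}
\item a consistent rule exists;
\item an exponentially consistent two-phase test exists;
\item an exponentially consistent sequential test exists.
\end{enumerate}
Given any consistent rule, the test above satisfies, for every $P\in\calP$,
\begin{align}
C(P)\leq m^*(P)+1,\qquad E(P)\geq\frac1{72\,m^*(P)}.\label{eq:boost}
\end{align}
\end{theorem}

The proof is in Appendix~\ref{app:boost}. Since the rule is used as a black box, the theorem also covers nonparametric homogeneity and independence testing, and every consistent estimator of a discrete parameter from i.i.d.\ data. For example, in order estimation for nested models, the overestimation exponent of a consistent fixed-length estimator is zero under mild conditions~\cite{chambaz}. A second phase makes it positive.

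By \eqref{eq:boost}, the exponent per expected sample is at least of order $m^*(P)^{-2}$. We show after Theorem~\ref{thm:region} that the square cannot be replaced by a smaller power.

\subsection{Fixed-length and Scheduled Tests}

\subsubsection{Test Design and Asymptotic Intuition}

We now convert a given test $(\tau_m,\phi_m)$ into a fixed-length one. Fix an integer $A$ and an infinite set $\calN\subseteq\bbN$. On a block of $Am$ observations, let $\chi_m$ output $\phi_m$ if $\tau_m\leq Am$, and abstain otherwise.

Take $An$ observations. For each $m\in\calN\cap[n]$, form $\lfloor n/m\rfloor$ disjoint blocks of length $Am$. Say that $m$ \emph{elects} $j$ if $\chi_m$ outputs $j$ on more than half of them. Output the label elected by the largest $m$ that elects one, or an arbitrary label if there is no such $m$.

Long blocks give few votes, but each vote is wrong with probability exponentially small in the block length. Hence a wrong election is exponentially unlikely in $n$ at all large scales. When the long blocks abstain, the shorter ones decide.

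\subsubsection{Theoretical Results and Discussions}

\begin{theorem}\label{thm:scheduled}
For any testing problem, the following are equivalent:
\begin{enumerate}
\item an exponentially consistent fixed-length test exists;
\item an exponentially consistent scheduled test exists;
\item an exponentially consistent sequential test with $\sup_{P\in\calP}C(P)<\infty$ exists.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:scheduled}. Scheduled tests, and sequential tests under the expected stopping time constraint of~\cite{diao,liwang}, can improve exponents. By Theorem~\ref{thm:scheduled}, they cannot enlarge the set of problems in which all exponents are positive. OHT lies outside that set.

\begin{corollary}\label{cor:oht}
Each of the models $\Pid$ and $\Pall$ has an exponentially consistent two-phase test. Neither has an exponentially consistent test that is scheduled or has bounded cost.
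\end{corollary}

The proof, in Appendix~\ref{app:oht}, uses a simple consistent rule that compares empirical distribution functions.

\section{Results for Outlier Hypotheses}
\label{sec:oht}

In this section $\calP$ is $\Pid$ or $\Pall$. By Corollary~\ref{cor:oht}, the cost must depend on the unknown pdfs, so we describe performance by functions on $\calP$.

A \emph{profile} $(c,e)$ assigns a number $c(P)\in(0,\infty)$ to each $P\in\calP$, and a number $e(P,j)\in(0,\infty]$ to each label $j\neq h(P)$. A test \emph{achieves} the profile if $C(P)\leq c(P)$ and $E(P,j)\geq e(P,j)$ for all such $P$ and $j$. Since there are finitely many labels, such a test is exponentially consistent. The profile is \emph{regular} if, on each set where $h$ is constant, $c$ is upper semicontinuous and each $e(\cdot,j)$ is lower semicontinuous. Nothing is required across different hypotheses.

\subsection{Achievable Profiles}
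\label{sec:region}

\subsubsection{Test Design and Asymptotic Intuition}

Let $k$ be the largest power of two not exceeding $n^{1/24}$. We need only define the tests for large $n$, so assume $k\geq4$. Cut $\bbR$ into $k$ intervals of equal standard normal probability. A \emph{histogram} is a pdf that is a constant multiple of the standard normal pdf on each interval. We identify it with its vector of $k$ interval probabilities. Let $\calS_n$ be the set of tuples of histograms, and let $\calP_n:=\calP\cap\calS_n$. The \emph{type} of a batch of observations is the element of $\calS_n$ given by the empirical interval frequencies.

Given a profile, put $\eta:=2/k$ and
\begin{align}
\theta_n(P,j):=n\big[(1-\eta)e(P,j)-\sqrt{H(\eta)}\big].
\end{align}
Both tests below have a \emph{fallback}. It applies the rule $\psi_n$ of Appendix~\ref{app:oht} to $n^2$ new blocks and outputs a most frequent label.

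The \emph{sequential test} computes the type $V_t$ of the first $t$ observations for $\sqrt n\leq t\leq n^2$. It stops and outputs $j$ as soon as some label $j$ satisfies
\begin{align}
tD(V_t\|P)\geq\theta_n(P,j)\quad\text{for all }P\in\calP_n\text{ with }h(P)\neq j.\label{eq:seqstop}
\end{align}
If this has not happened by time $n^2$, it uses the fallback.

The \emph{two-phase test} has a parameter $a\geq0$. It first takes $t:=\lceil an+\sqrt n\rceil$ observations, with type $V$. Call $\ell\in[n^2]$ \emph{sufficient} if for every $S\in\calS_n$ there is a label $j=j(V,\ell,S)$ such that
\begin{align}
tD(V\|P)+\ell D(S\|P)\geq\theta_n(P,j)\quad\text{for all }P\in\calP_n\text{ with }h(P)\neq j.\label{eq:suff}
\end{align}
The second phase takes the least sufficient number $\ell$ of new observations, computes their type $S$, and outputs $j(V,\ell,S)$. If no $\ell$ is sufficient, the second phase is the fallback.

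The sequential test waits until some decision is safe. The two-phase test must request enough samples that some decision will be safe whatever those samples turn out to be.

\subsubsection{Theoretical Results and Discussions}

In the next theorem, an inequality is regarded as true whenever a divergence on its right side is infinite.

\begin{theorem}\label{thm:region}
Let $(c,e)$ be a regular profile.
\begin{enumerate}
\item It is achieved by a sequential test if and only if
\begin{align}
e(P,h(Q))\leq c(Q)D(Q\|P)\quad\text{for all }P,Q\in\calP\text{ with }h(P)\neq h(Q).\label{eq:S}
\end{align}
\item It is achieved by a two-phase test if and only if there is $a\in[0,\inf_{\calP}c]$ with the following property. For every $Q\in\calP$ and $S\in\calS$, some label $j$ satisfies
\begin{align}
e(P,j)\leq aD(Q\|P)+(c(Q)-a)D(S\|P)\quad\text{for all }P\in\calP\text{ with }h(P)\neq j.\label{eq:T}
\end{align}
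\end{enumerate}
The conditions are necessary even without regularity, and also when $n$ is restricted to a subsequence.
\end{theorem}

The proof is in Appendix~\ref{app:region}. Condition \eqref{eq:S} is Wald's bound~\cite{wald} for testing the known law $Q$ against the known law $P$. Part 1 says that these two-point bounds are the only constraints, although the hypotheses are infinite-dimensional and touch one another. In \eqref{eq:T}, the first phase has about $an$ observations and looks like $Q$, while the second phase looks like $S$.

Applying \eqref{eq:S} to $\bar P$ and $P_\delta$ in both orders shows that every exponentially consistent test has
\begin{align}
\frac{E(P_\delta)}{C(P_\delta)}\leq\frac{C(\bar P)}{E(\bar P)}\,D(\bar P\|P_\delta)\,D(P_\delta\|\bar P)=O(\delta^4).
\end{align}
The rule of Appendix~\ref{app:oht} has $m^*(P_\delta)=O(\delta^{-2}\log(1/\delta))$. Hence the inverse square dependence on the burn-in in Theorem~\ref{thm:boost} is the best possible power.

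\subsection{Optimal Sequential Exponents}

For $\lambda>0$, let $\calT_\lambda$ be the class of exponentially consistent tests that have $C(P)\leq1$ and $E(P)\geq\lambda$ for every null $P$. Thus $n$ is the sample budget when there is no outlier, and $\lambda$ is the guaranteed false alarm exponent.

\begin{theorem}\label{thm:product}
Fix $\lambda>0$.
\begin{enumerate}
\item Let $\calP=\Pid$. Every test in $\calT_\lambda$ satisfies, for every non-null $P$,
\begin{align}
\liminf_{n\to\infty}\frac{\bbE_P[\tau_n]}n\geq\frac\lambda{J(P)},\qquad
\limsup_{n\to\infty}-\frac1n\log\bbP_P\{\phi_n=\emptyset\}\leq R(P),\label{eq:two}
\end{align}
and therefore
\begin{align}
\lambda Z(P)\leq J(P)R(P).\label{eq:product}
\end{align}
One test in $\calT_\lambda$ attains equality in \eqref{eq:two} and \eqref{eq:product} for all non-null $P$ simultaneously.
\item Let $\calP=\Pall$. Consider the tests in $\calT_\lambda$ that have $E(P,\calD)\geq\lambda$ whenever $\calD\not\subseteq h(P)$, that is, whenever the decision $\calD$ accuses a nominal sequence. For these tests, all statements of part 1 hold with $J(P)$ replaced by
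\begin{align}
J_*(P):=\min\big\{J_\calA(P):~|\calA|=M-T,~\calA\cap h(P)\neq\emptyset\big\}.
\end{align}
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:product}. Unlike the thresholds in~\cite{zhu}, the parameter $\lambda$ is unrestricted: every value works for every pair of pdfs. Part 2 covers at once both situations in which~\cite{lnv} ruled out fixed-length exponential consistency.

To compare with~\cite{zhu}, let $P\in\Pid$ have $s$ outliers, and take a positive semidefinite kernel bounded by $K_0$. Pinsker's inequality gives $D(p\|q)\geq\mathrm{MMD}^2(p,q)/(2K_0)$. Since the MMD is a Hilbert space distance,
\begin{align}
\min\{J(P),R(P)\}\geq\frac{s(M-s)}{2MK_0}\,\mathrm{MMD}^2(\fN,\fA).
\end{align}
The optimal test therefore has $Z(P)\geq(\mathrm{MMD}^2(\fN,\fA))^2/(9K_0^2\lambda)$. The false reject guarantee in~\cite[Theorem~2]{zhu} is below $(\mathrm{MMD}^2(\fN,\fA))^2/(32K_0^2)$, and it comes with a false alarm guarantee below $1/2$.

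\subsection{Optimal Two-phase Exponents}

\subsubsection{Test Design and Asymptotic Intuition}

We verify \eqref{eq:T} with $a=1$ through the following strategy. If the first phase looks null, stop. If it looks like a non-null $Q$, take $4\lambda n/J(Q)$ more observations. Report the outliers of $Q$ if the new observations look like some $S$ with $J(S)\geq J(Q)/4$, and report no outlier otherwise.

To see where the constant comes from, suppose that the second phase is just long enough to confirm a fraction $\gamma$ of the dilution level seen in the first. This multiplies the cost by $\gamma^{-2}$. A false reject then occurs if the first phase overstates the level by the factor $1/\gamma$, or if it sees no outlier at all. By \eqref{eq:taylor}, this multiplies the reliability by $\min\{1,(1/\gamma-1)^2\}$. The resulting efficiency is $\min\{\gamma^2,(1-\gamma)^2\}$, which is largest at $\gamma=1/2$.

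\subsubsection{Theoretical Results and Discussions}

\begin{theorem}\label{thm:quarter}
Let $\calP=\Pid$ and $\lambda>0$. Every two-phase test in $\calT_\lambda$ satisfies, for every non-null $P$,
\begin{align}
\liminf_{\delta\downarrow0}\frac{\lambda Z(P_\delta)}{J(P_\delta)R(P_\delta)}\leq\frac14.\label{eq:quarter}
\end{align}
One two-phase test in $\calT_\lambda$ attains equality for all non-null $P$ simultaneously.
\end{theorem}

The proof is in Appendix~\ref{app:quarter}. The constant does not depend on $M$, on the number of outliers, on $\lambda$ or on the pdfs. The agreement between two-phase and sequential guarantees found in~\cite{zhu} thus does not extend to outliers of unknown strength. Table~\ref{tab:summary} collects the conclusions.

\begin{table}[h]
\centering
\caption{Test designs for $\Pid$ with no prior bound on the strength of the outliers.}
\label{tab:summary}
\begin{tabular}{c|c|c|c}
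\hline
Test & Fixed-length, scheduled or bounded cost & Two-phase & Sequential\\
\hline
Exponential consistency & Impossible & Possible & Possible\\
Best false reject exponent in $\calT_\lambda$ & --- & $JR/(4\lambda)$, in the sense of \eqref{eq:quarter} & $JR/\lambda$\\
\hline
\end{tabular}
\end{table}

\section{Conclusion}
\label{sec:conc}

We showed that every i.i.d.\ testing problem with a consistent rule has an exponentially consistent two-phase test. Prescheduled stopping times and uniform sample budgets, on the other hand, give exponential consistency only where fixed-length tests already do. For OHT with continuous sequences, we characterized the regular profiles achievable by sequential and two-phase tests. We derived the optimal tradeoff between false alarms and false rejects, and found that two phases cost a factor of four for weak outliers.

Several questions remain. Firstly, our guarantees are asymptotic for each fixed distribution, and finite-sample versions under smoothness assumptions would be useful. Secondly, the test of Theorem~\ref{thm:boost} is simple, but the optimal tests of Section~\ref{sec:region} search over all histogram models and are not designed for efficient computation. Finally, it would be of interest to know for which dependent sources Theorem~\ref{thm:boost} remains true.

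\appendix

We repeatedly use Hoeffding's inequality~\cite{hoeffding}. It states that the mean of $K$ independent Bernoulli variables exceeds its expectation by at least $\varepsilon$ with probability at most $e^{-2K\varepsilon^2}$, and likewise for falling below it.

\subsection{Proof of Theorem \ref{thm:boost}}
\label{app:boost}

Clearly 2) implies 3). Assume 3). Given $m$ observations, run the test with index $n=\lfloor\sqrt m\rfloor$, and output an arbitrary label if it has not stopped by time $m$. By Markov's inequality, the error probability is at most $\bbP_P\{\phi_n\neq h(P)\}+\bbE_P[\tau_n]/n^2$, which tends to zero. Thus 1) holds.

It remains to prove \eqref{eq:boost}. Fix $P$, and write $k:=m^*(P)$ and $\pi_m:=\bbP_P\{\psi_m=h(P)\}$. Let $n$ be so large that $r\geq k$. The event
\begin{align}
\calG:=\big\{|v_m(h(P))-\pi_m|\leq\tfrac1{12}\text{ for all }m\in[k]\big\}
\end{align}
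fails with probability at most $2k\exp(-\lfloor n/k\rfloor/72)$.

We claim that $\pi_{\hat m}\geq7/12$ on $\calG$. If $\hat m\geq k$, then $\pi_{\hat m}\geq3/4$ by the definition of $k$. If $\hat m<k$, then the set in \eqref{eq:mhat} is non-empty, so some label $j$ has both $v_{\hat m}(j)\geq2/3$ and $v_k(j)\geq2/3$. On $\calG$ we also have $v_k(h(P))\geq3/4-1/12=2/3$. Hence $j=h(P)$, and $\pi_{\hat m}\geq2/3-1/12=7/12$.

Given the first phase, the $n$ votes of the second phase are independent, and each is correct with probability $\pi_{\hat m}$. An error requires that at most half of them are correct. Therefore
\begin{align}
\bbP_P\{\phi_n\neq h(P)\}\leq2k\exp(-\lfloor n/k\rfloor/72)+\exp(-n/72),
\end{align}
which gives $E(P)\geq1/(72k)$.

If $\hat m>k$, then $v_m(h(P))<2/3$ for some $m\in[k:r]$. Each such $m$ has $\pi_m\geq3/4$ and at least $r$ blocks, so $\bbP_P\{\hat m>k\}\leq re^{-r/72}$. Since $\hat m\leq r$,
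\begin{align}
\bbE_P[\tau_n]=n+n\bbE_P[\hat m]\leq n\big(1+k+r^2e^{-r/72}\big).
\end{align}
Thus $C(P)\leq k+1$. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:scheduled}}
\label{app:scheduled}

Clearly 1) implies 2) and 3). Under either 2) or 3), we first find an integer $A$ and an infinite set $\calN$ such that
\begin{align}
\limsup_{m\to\infty,~m\in\calN}\bbP_P\{\tau_m>Am\}\leq\tfrac18\quad\text{for every }P\in\calP.\label{eq:trunc}
\end{align}
Under 3), take $\calN=\bbN$ and a positive integer $A\geq8\sup_PC(P)$, and use Markov's inequality.

Under 2), let $t_1(m),\ldots,t_L(m)$ be the possible values of $\tau_m$. Choose $\calN$ along which every ratio $t_i(m)/m$ converges in $[0,\infty]$. Let $A\geq1$ exceed all the finite limits. There are then numbers $\omega_m\to\infty$ such that, for large $m\in\calN$, the event $\tau_m>Am$ implies $\tau_m\geq\omega_mm$. Since $C(P)<\infty$, Markov's inequality shows that its probability tends to zero.

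We now analyze the fixed-length test built from $A$ and $\calN$. Fix $P$ and $0<\varepsilon<E(P)$. By \eqref{eq:trunc}, we can choose $k\in\calN$ such that
\begin{align}
\varepsilon k\geq4\log2,\qquad\bbP_P\{\chi_k=h(P)\}\geq\tfrac34,\qquad\bbP_P\{\phi_m\neq h(P)\}\leq e^{-\varepsilon m}~\text{ for all }m\geq k.
\end{align}
Let $n\geq k$. For $m\leq n$, put $K_m:=\lfloor n/m\rfloor\geq n/(2m)$. The output is correct if $k$ elects $h(P)$ and no $m\geq k$ elects a wrong label.

The first event fails with probability at most $e^{-K_k/8}$. For $m\in\calN\cap[k:n]$, a union bound over sets of blocks shows that $m$ elects a wrong label with probability at most
\begin{align}
2^{K_m}e^{-\varepsilon mK_m/2}\leq e^{-\varepsilon mK_m/4}\leq e^{-\varepsilon n/8}.
\end{align}
The error probability is thus at most $e^{-n/(16k)}+ne^{-\varepsilon n/8}$, and the cost is $A$. \hfill$\square$

\subsection{Proof of Corollary \ref{cor:oht}}
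\label{app:oht}

Put $\varepsilon_m:=\sqrt{\log(8Mm)/(2m)}$. The rule $\psi_m$ accuses sequence $i$ if its empirical distribution function is at supremum distance more than $2\varepsilon_m$ from those of more than $M/2$ sequences. It outputs the accused set if that set has at most $T$ elements, and $\emptyset$ otherwise.

By the Dvoretzky--Kiefer--Wolfowitz inequality~\cite{massart}, an empirical distribution function of $m$ samples is more than $\varepsilon$ from the true one with probability at most $2e^{-2m\varepsilon^2}$. So, with probability at least $1-1/(4m)$, all $M$ of them are within $\varepsilon_m$ of the true ones. On this event no nominal sequence is accused. Every outlier is accused as soon as $4\varepsilon_m<d$, where $d>0$ is the least supremum distance between the distribution function of an outlier and the nominal one.

Hence the rule is consistent. It has $m^*(P)=1$ for null $P$, and $m^*(P)=O(d^{-2}\log(M/d))$ otherwise. Theorem~\ref{thm:boost} gives the first claim.

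For the second claim, Theorem~\ref{thm:scheduled} shows that it suffices to exclude bounded cost. Take any non-null $P$. The necessity of \eqref{eq:S}, proved independently below, gives $E(\bar P)\leq C(P_\delta)J(P_\delta)$. If the cost is bounded, letting $\delta\downarrow0$ yields $E(\bar P)=0$. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:region}}
\label{app:region}

\subsubsection{Converse}

We use a standard change of measure.

\begin{lemma}\label{lem:com}
Let $t_n\leq u_n$ be integers with $t_n/n\to a$ and $u_n/n\to b$. Let $W_n$ be the law of $u_n$ independent observations, the first $t_n$ from $Q$ and the rest from $S$. Suppose that $D(Q\|P)$ and $D(S\|P)$ are finite. If the events $\calG_n$ depend on the first $u_n$ observations and $\liminf_nW_n(\calG_n)>0$, then
\begin{align}
\limsup_{n\to\infty}-\frac1n\log\bbP_P(\calG_n)\leq aD(Q\|P)+(b-a)D(S\|P).
\end{align}
The same holds along any subsequence.
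\end{lemma}
\begin{proof}
Let $d$ be the right side, and let $\Lambda_n:=\log(\mathrm{d}W_n/\mathrm{d}P^{u_n})$. By the weak law of large numbers, $\Lambda_n/n\to d$ in $W_n$-probability. For each $\varepsilon>0$,
\begin{align}
\bbP_P(\calG_n)\geq e^{-n(d+\varepsilon)}\,W_n\big(\calG_n\cap\{\Lambda_n\leq n(d+\varepsilon)\}\big),
\end{align}
and the last factor is bounded away from zero for large $n$.
\end{proof}

Suppose that a test achieves $(c,e)$. Fix $Q\in\calP$ and $b>c(Q)$. By Markov's inequality,
\begin{align}
\liminf_{n\to\infty}\bbP_Q\{\tau_n\leq bn\}\geq1-c(Q)/b>0.\label{eq:markov}
\end{align}
Also $\bbP_Q\{\phi_n=h(Q)\}\to1$. Apply Lemma~\ref{lem:com} with $S=Q$, $t_n=0$, $u_n=\lfloor bn\rfloor$ and $\calG_n=\{\tau_n\leq bn,~\phi_n=h(Q)\}$. This gives $e(P,h(Q))\leq bD(Q\|P)$. Letting $b\downarrow c(Q)$ proves \eqref{eq:S}.

Now let the test be two-phase, with first sample size $t_n$. Since $t_n\leq\tau_n$, we have $t_n/n\to a\in[0,\inf c]$ along some subsequence, which we fix. Take $Q\in\calP$, $S\in\calS$ and $b>c(Q)$, and let $W_n$ be as in the lemma with $u_n=\lfloor bn\rfloor$.

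Because $\tau_n$ depends only on the first phase, it has the same law under $W_n$ as under $\bbP_Q$. There are finitely many labels. By \eqref{eq:markov}, some label $j=j(b)$ therefore has $W_n\{\tau_n\leq bn,~\phi_n=j\}$ bounded away from zero along a further subsequence. Lemma~\ref{lem:com} gives
\begin{align}
e(P,j)\leq aD(Q\|P)+(b-a)D(S\|P)\quad\text{for all }P\in\calP\text{ with }h(P)\neq j.
\end{align}
Letting $b\downarrow c(Q)$ through values for which $j(b)$ is constant proves \eqref{eq:T}. Neither argument uses regularity, and both apply along subsequences.

\subsubsection{Preliminaries for Achievability}

For $P\in\calP$, let $\Pi_nP\in\calS_n$ have the same interval probabilities as $P$. The partitions are nested and generate the Borel sets. The martingale convergence theorem, applied under the standard normal law, therefore gives $\Pi_nP\to P$. Equal coordinates of $P$ stay equal, and distinct coordinates stay distinct for large $n$. So, for large $n$, we have $\Pi_nP\in\calP_n$ and $h(\Pi_nP)=h(P)$. Regularity then gives
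\begin{align}
\liminf_{n\to\infty}\theta_n(\Pi_nP,j)/n\geq e(P,j).\label{eq:lsc}
\end{align}

By the method of types~\cite[Ch.~11]{cover}, a batch of $t$ observations has at most $(t+1)^{Mk}$ possible types. Under $P$, each type $V$ occurs with probability at most $\exp(-tD(V\|\Pi_nP))$. The fallback uses $n^3$ observations, and for $n\geq m^*(P)$ it errs with probability at most $e^{-n^2/8}$.

Controlling the cost requires a lower bound on $D(V\|P)$ that is uniform in $P$, even though the interval probabilities of $P$ can be arbitrarily small.

\begin{lemma}\label{lem:trim}
For each $Q\in\calP$ there are $Q_n\to Q$ such that, for large $n$, we have $Q_n\in\calP_n$, $h(Q_n)=h(Q)$, and the following property. If $V$ is the type of $t\geq\sqrt n$ observations from $Q$, then with probability at least $1-Mk\exp(-2n^{1/4})$,
\begin{align}
D(V\|P)\geq(1-\eta)D(Q_n\|P)-MH(\eta)\quad\text{for all }P\in\calS_n.\label{eq:trim}
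\end{align}
\end{lemma}
\begin{proof}
For a coordinate $q$ of $Q$, call an interval $I$ \emph{heavy} if $q(I)\geq k^{-2}$. The other intervals have total probability at most $1/k$. Let $q_n$ be the histogram of $q$ conditioned on the heavy intervals. Then $q_n\to q$. The same map is applied to every coordinate, so $Q_n$ lies in $\calP_n$ and has the label of $Q$ for large $n$.

Let $v$ be the corresponding coordinate of $V$. For a heavy interval $I$, except with probability $\exp(-2t/k^6)\leq\exp(-2n^{1/4})$,
\begin{align}
v(I)\geq q(I)-k^{-3}\geq(1-1/k)q(I)\geq(1-1/k)^2q_n(I)\geq(1-\eta)q_n(I).
\end{align}
If this holds for all heavy intervals, then $v=(1-\eta)q_n+\eta q'$ for some histogram $q'$. The entropy of this mixture exceeds the weighted average of the two entropies by at most $H(\eta)$, and cross-entropy is linear. Hence, for every histogram $p$,
\begin{align}
D(v\|p)\geq(1-\eta)D(q_n\|p)+\eta D(q'\|p)-H(\eta).
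\end{align}
Drop the middle term, sum over the coordinates, and take a union bound over the at most $Mk$ heavy intervals.
\end{proof}

\subsubsection{Achievability for Sequential Tests}

Assume \eqref{eq:S}. Let $P$ be the true law, let $j\neq h(P)$, and let $n$ be large. If the test outputs $j$ without the fallback, then \eqref{eq:seqstop} holds for $\Pi_nP$ at some time $t\leq n^2$. Summing over times and types,
\begin{align}
\bbP_P\{\phi_n=j\}\leq n^2(n^2+1)^{Mk}\exp(-\theta_n(\Pi_nP,j))+e^{-n^2/8}.
\end{align}
Since $k\log n=o(n)$, \eqref{eq:lsc} gives $E(P,j)\geq e(P,j)$.

Now let $Q$ be the true law. Fix $b>c(Q)$ and put $t:=\lceil bn\rceil$. For large $n$, regularity gives $c(Q_n)\leq b$, and $H(\eta)\to0$ gives $tMH(\eta)\leq n\sqrt{H(\eta)}$. Suppose that \eqref{eq:trim} holds for $V_t$. Applying \eqref{eq:S} to $Q_n$, we find that every $P\in\calP_n$ with $h(P)\neq h(Q)$ satisfies
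\begin{align}
tD(V_t\|P)\geq(1-\eta)\,n\,c(Q_n)D(Q_n\|P)-tMH(\eta)\geq\theta_n(P,h(Q)).
\end{align}
So the test stops by time $t$, except with probability $Mk\exp(-2n^{1/4})$. It never uses more than $n^2+n^3$ observations. Hence $C(Q)\leq b$, and we let $b\downarrow c(Q)$.

\subsubsection{Achievability for Two-phase Tests}

Assume \eqref{eq:T}, and use its value of $a$ in the test. Let $P$ be the true law, let $j\neq h(P)$, and let $n$ be large. The first type $V$ determines $\ell$. By \eqref{eq:suff} and the independence of the two batches, each pair of types $(V,S)$ that leads to the output $j$ has probability at most $\exp(-\theta_n(\Pi_nP,j))$. Therefore
\begin{align}
\bbP_P\{\phi_n=j\}\leq(n^2+1)^{2Mk}\exp(-\theta_n(\Pi_nP,j))+e^{-n^2/8},
\end{align}
and $E(P,j)\geq e(P,j)$.

Now let $Q$ be the true law. Fix $b>c(Q)$ and put $\ell:=\lceil(b-a)n\rceil$. For large $n$ we have $\ell\in[n^2]$, $a\leq c(Q_n)\leq b$ and $tMH(\eta)\leq n\sqrt{H(\eta)}$. Suppose that \eqref{eq:trim} holds for the first type $V$. Given $S\in\calS_n$, let $j$ be the label that \eqref{eq:T} provides for $(Q_n,S)$. Every $P\in\calP_n$ with $h(P)\neq j$ satisfies
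\begin{align}
tD(V\|P)+\ell D(S\|P)&\geq(1-\eta)\big[tD(Q_n\|P)+\ell D(S\|P)\big]-tMH(\eta)\\
&\geq(1-\eta)\,n\,e(P,j)-tMH(\eta)\geq\theta_n(P,j).
\end{align}
This also holds when a divergence is infinite, because $t,\ell\geq1$. Thus $\ell$ is sufficient, and $\tau_n\leq t+\ell=bn+o(n)$ except with probability $Mk\exp(-2n^{1/4})$. Since $\tau_n\leq t+n^3$ always, we get $C(Q)\leq b$. Let $b\downarrow c(Q)$. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:product}}
\label{app:product}

We first record a continuity fact. Let $F$ be continuous and positively homogeneous of degree one on $[0,\infty)^M$. Then $|F(x)|$ is at most a constant times $\sum_ix_i$. The generalized dominated convergence theorem, applied along almost everywhere convergent subsequences, shows that $P\mapsto\int F(p_1,\ldots,p_M)$ is continuous on $\calS$. In particular, $J_\calA$ and $R_\calA$ are continuous maps into $[0,\infty]$. The two profiles below are therefore regular.

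\subsubsection{Identical Outliers}

Fix a non-null $P$. Apply \eqref{eq:S} along a subsequence on which $\bbE_P[\tau_n]/n$ tends to its lower limit, with $P$ in the role of $Q$ and $\bar P$ in the role of $P$. This gives the first bound in \eqref{eq:two}. For the second, we may assume $R(P)<\infty$. Let $Q$ be the null tuple with $D(Q\|P)=R(P)$. Since $C(Q)\leq1$, applying \eqref{eq:S} along a subsequence that attains the upper limit gives the bound. Dividing the two bounds gives \eqref{eq:product}.

For achievability, let $c(P):=1$ and $e(P,\cdot):=\lambda$ for null $P$. For non-null $P$, let
\begin{align}
c(P):=\frac\lambda{J(P)},\qquad e(P,\emptyset):=R(P),\qquad e(P,\calD):=\frac{\lambda\rho(P)}{M\log M}\quad(\calD\neq\emptyset,~\calD\neq h(P)).
\end{align}
We check \eqref{eq:S}. If $Q$ is null, then $D(Q\|P)\geq R(P)$. If $P$ is null, then $D(Q\|P)\geq J(Q)$.

If neither is null, then $h(Q)$ differs from $h(P)$. It also differs from the complement of $h(P)$, which is larger. So either $h(Q)$ or its complement contains both an outlier and a nominal index of $P$. The tuple $Q$ agrees on these two indices, and therefore
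\begin{align}
D(Q\|P)\geq\rho(P).\label{eq:rho}
\end{align}
Since $c(Q)\geq\lambda/(M\log M)$, condition \eqref{eq:S} holds in this case too. Theorem~\ref{thm:region} now provides a test in $\calT_\lambda$ that meets all the bounds.

\subsubsection{Distinct Outliers}

Fix a non-null $P$, and let $\calA$ attain $J_*(P)$. Replace the coordinates of $P$ in $\calA$ by their average to obtain $P'\in\Pall$. The set $h(P')$ is disjoint from $\calA$, so $h(P)\not\subseteq h(P')$ and $E(P',h(P))\geq\lambda$. Also $D(P\|P')=J_*(P)$. The converse follows as above, with $P'$ in place of $\bar P$.

For achievability, let $c:=1$ on null tuples and $c:=\lambda/J_*$ elsewhere. Here $J_*>0$, because each set $\calA$ in its definition has more than $T$ elements and so contains a nominal index as well as an outlier. For $\calD\neq h(P)$, define
\begin{align}
e(P,\calD):=\begin{cases}
R(P)&\text{if }\calD=\emptyset,\\
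\lambda&\text{if }\calD\not\subseteq h(P),\\
\lambda R_{[M]\setminus\calD}(P)/(M\log M)&\text{if }\emptyset\neq\calD\subsetneq h(P).
\end{cases}
\end{align}
All these values are positive. To check \eqref{eq:S}, let $h(Q)=\calD$.

The first case is as before. In the second, choose a set $\calA$ of $M-T$ nominal indices of $P$ that meets $\calD$. Then $D(Q\|P)\geq J_\calA(Q)\geq J_*(Q)$. In the third, the coordinates of $Q$ outside $\calD$ agree, so $D(Q\|P)\geq R_{[M]\setminus\calD}(P)$, while $c(Q)\geq\lambda/(M\log M)$. Theorem~\ref{thm:region} completes the proof. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:quarter}}
\label{app:quarter}

\subsubsection{Converse}

Suppose that \eqref{eq:quarter} fails for some $P$. Then there is $\beta>1/4$ such that $\lambda Z(P_\delta)\geq\beta J(P_\delta)R(P_\delta)$ for all small $\delta>0$.

By a diagonal argument, restrict $n$ to a subsequence on which $\bbE_{P_\delta}[\tau_n]/n$ converges for every rational $\delta\in(0,1]$. From now on, $\delta$ is rational, and $C$ and $E$ refer to this subsequence. Put
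\begin{align}
w(\delta):=\frac{\lambda}{C(P_\delta)J(P_\delta)}.
\end{align}
By \eqref{eq:two}, $w(\delta)\in(0,1]$. For small $\delta$,
\begin{align}
\frac{\beta R(P_\delta)}{w(\delta)}\leq Z(P_\delta)C(P_\delta)\leq E(P_\delta,\emptyset)\leq R(P_\delta).\label{eq:w}
\end{align}
Define $\gamma\geq0$ by $\gamma^2:=\limsup_{\delta\downarrow0}w(\delta)$. By \eqref{eq:w} we have $\gamma^2\geq\beta$, so $\gamma\in(1/2,1]$.

Choose $\delta_i\downarrow0$ with $w(\delta_i)\to\gamma^2$, and fix a rational $x\in(0,\gamma)$. Apply \eqref{eq:T} to the profile $(C,E)$, with $Q=P_{\delta_i}$ and $S=P_{x\delta_i}$. Here $a\leq1$, because the cost under the null is at most one.

If the resulting label $j$ were non-empty, the choice of $\bar P$ in \eqref{eq:T} would give
\begin{align}
\lambda\leq J(Q)+C(Q)J(S)=J(Q)+\frac{\lambda J(S)}{w(\delta_i)J(Q)}.
\end{align}
By \eqref{eq:taylor}, the right side tends to $\lambda x^2/\gamma^2<\lambda$. Hence $j=\emptyset$ for large $i$. We may then choose $S$ itself as the tuple $P$ in \eqref{eq:T}, which gives $E(S,\emptyset)\leq D(Q\|S)$. Together with \eqref{eq:w} and \eqref{eq:taylor}, this yields
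\begin{align}
\beta\leq\limsup_{i\to\infty}\,w(x\delta_i)\frac{D(P_{\delta_i}\|P_{x\delta_i})}{R(P_{x\delta_i})}\leq\gamma^2\frac{(1-x)^2}{x^2}.
\end{align}
Letting $x\uparrow\gamma$ gives $\beta\leq(1-\gamma)^2<1/4$, a contradiction.

\subsubsection{Achievability}

For non-null $P$, let $\Lambda:=\log(\mathrm{d}P/\mathrm{d}\bar P)$, which is at most $M\log M$. For $\alpha>0$ with $\alpha\neq1$, consider the R\'enyi divergence
\begin{align}
\Delta_\alpha(P):=\frac1{\alpha-1}\log\bbE_P\big[e^{(\alpha-1)\Lambda}\big]=\frac1{\alpha-1}\sum_{i\in[M]}\log\int p_i^\alpha\bar p^{1-\alpha}.
\end{align}
It is positive and finite. It is continuous in $P$, by the fact recorded in Appendix~\ref{app:product}. Since the moment generating function of $\Lambda$ under $P$ is finite near zero, $\Delta_\alpha(P)\to J(P)$ as $\alpha\to1$. As in \eqref{eq:taylor}, Taylor expansion gives $\Delta_\alpha(P_\delta)\sim\alpha\kappa\delta^2$.

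\begin{lemma}\label{lem:renyi}
For all $Q,S\in\calS$, $u>0$ and $y\in(0,1)$,
\begin{align}
J(Q)\leq\Delta_{1+u}(P)+\frac{1+u}uD(Q\|P),\qquad J(S)\geq\Delta_{1-y}(P)-\frac1yD(S\|P).
\end{align}
\end{lemma}
\begin{proof}
We may assume that the divergences are finite. We use the variational inequality $\bbE_Q[g]\leq D(Q\|P)+\log\bbE_P[e^g]$.

Taking $g=u\Lambda$ gives $\bbE_Q[\Lambda]\leq\Delta_{1+u}(P)+D(Q\|P)/u$. The first claim follows because $J(Q)\leq D(Q\|\bar P)=D(Q\|P)+\bbE_Q[\Lambda]$.

Taking $g=-y\Lambda$, with $S$ in place of $Q$, gives $\bbE_S[\Lambda]\geq\Delta_{1-y}(P)-D(S\|P)/y$. Let $\bar s$ be the average of the coordinates $s_i$ of $S$. From $\log z\geq1-1/z$ and $\sum_ip_i=M\bar p$, we get
\begin{align}
J(S)-\bbE_S[\Lambda]=\sum_i\int s_i\log\frac{s_i\bar p}{\bar sp_i}\geq M-\int_{\{\bar p>0\}}\bar s\sum_i\frac{p_i}{\bar p}\geq0.
\end{align}
This proves the second claim.
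\end{proof}

Let $c(P):=1$ and $e(P,\cdot):=\lambda$ for null $P$. For non-null $P$, let $c(P):=1+4\lambda/J(P)$, let $e(P,\calD):=\rho(P)$ for non-empty $\calD\neq h(P)$, and let
\begin{align}
e(P,\emptyset):=\sup_{u>0,~y\in(0,1)}\min\Big\{R(P),~\lambda y^2,~\frac u{1+u}\big[4(1-y)\Delta_{1-y}(P)-\Delta_{1+u}(P)\big]\Big\}.\label{eq:edef}
\end{align}
This is positive, because the bracket tends to $3J(P)>0$ as $u,y\downarrow0$. It is lower semicontinuous, being a supremum of continuous functions. So the profile is regular. We verify \eqref{eq:T} with $a=1$ in three cases.

\emph{Case 1: $Q$ is null.} Take $j=\emptyset$. Every non-null $P$ has $D(Q\|P)\geq R(P)\geq e(P,\emptyset)$.

\emph{Case 2: $Q$ is non-null and $J(S)\geq J(Q)/4$.} Take $j=h(Q)$. For null $P$, we have $(c(Q)-1)D(S\|P)\geq4\lambda J(S)/J(Q)\geq\lambda$. For non-null $P$ with $h(P)\neq j$, use \eqref{eq:rho}.

\emph{Case 3: $Q$ is non-null and $J(S)<J(Q)/4$.} Take $j=\emptyset$. Fix a non-null $P$, $u>0$ and $y\in(0,1)$. If $J(Q)\geq4(1-y)\Delta_{1-y}(P)$, the first claim of Lemma~\ref{lem:renyi} shows that $D(Q\|P)$ is at least the third term in \eqref{eq:edef}. Otherwise $J(S)<(1-y)\Delta_{1-y}(P)$, and the second claim gives $D(S\|P)\geq y^2\Delta_{1-y}(P)$. Then
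\begin{align}
(c(Q)-1)D(S\|P)\geq\frac{4\lambda y^2\Delta_{1-y}(P)}{J(Q)}\geq\lambda y^2.
\end{align}
Either way, the right side of \eqref{eq:T} is at least the minimum in \eqref{eq:edef}. Now take the supremum over $u$ and $y$.

Theorem~\ref{thm:region} thus provides a two-phase test in $\calT_\lambda$ with $Z(P)\geq e(P,\emptyset)/c(P)$ for every non-null $P$. Take $u=1$ and a fixed small $y$ in \eqref{eq:edef}. As $\delta\downarrow0$,
\begin{align}
e(P_\delta,\emptyset)\geq\big(2(1-y)^2-1-o(1)\big)\kappa\delta^2,\qquad c(P_\delta)\sim\frac{4\lambda}{\kappa\delta^2}.
\end{align}
Hence the left side of \eqref{eq:quarter} is at least $(2(1-y)^2-1)/4$. Letting $y\downarrow0$ completes the proof. \hfill$\square$

\end{document}
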